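# Hardness Weighted Sampling Can Be Nearly as Slow as Full-Batch Training for Every Gradient-Only Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

A model used in a safety-critical task has to perform well on hard examples, and Distributionally Robust Optimization (DRO) makes this part of the training objective. Hardness weighted sampling implements DRO with a Kullback-Leibler penalty by drawing examples from the softmax of their last observed losses and passing the gradients to an ordinary optimizer. We determine the worst-case cost of this design up to a subpolynomial factor.

Fix any robustness parameter $\beta>0$. Consider $n$ bounded non-convex losses whose squared gradient norms and Hessian norms are bounded on average, and initialize the stored losses exactly. We prove that every randomized optimizer that sees the sampled gradients, but not the loss values or example indices, needs $n^{1-o(1)}/\epsilon^2$ gradients to find an $\epsilon$-stationary point of the robust loss. This holds for small $\epsilon$ and $\epsilon^{-2}\le n\le \mathrm{poly}(1/\epsilon)$. Plain mini-batch SGD attains $O(n/\epsilon^2)$, which is also the cost of full-batch gradient descent. If every loss is individually Lipschitz and smooth, we prove the lower bound $n^{1-o(1)}/\epsilon$. In contrast, the same sampler with unclipped importance weights needs only $O(\epsilon^{-4})$ gradients, for every $n$.

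## 1 Introduction

Empirical Risk Minimization (ERM) can give a small average loss while neglecting a part of the training set. DRO counters this by giving more weight to examples with a high loss. The exact weights depend on all $n$ current losses, which are too expensive to compute at each iteration.

Fidon et al. (2022) proposed to store the last observed loss of each example and to sample from the softmax of this *stale* vector. Their *hardness weighted sampler* is modular. The sampler handles the losses, and the gradients go to stochastic gradient descent (SGD), SGD with momentum, Adam, or any other optimizer. They prove convergence for SGD on over-parameterized ReLU networks. As the overhead per iteration is negligible, they describe the method as being as efficient as SGD for ERM.

Their proof, however, uses a much smaller learning rate for stale losses than for exact ones. It also leaves out an optional importance sampling step that helped in their experiments. This raises the question of how much of the cost of staleness could be removed by a better analysis or a better optimizer.

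In this work, we answer this question for smooth non-convex losses with values in $[0,1]$, a fixed $\beta$, and an exact initial loss vector. When the losses are regular on average (Assumption A below), the number of gradients used to reach gradient norm $\epsilon$ is as follows.

| Method | Gradients |
|---|---|
| Exact sampler with SGD | $O(\epsilon^{-4})$ |
| Stale sampler with SGD and unclipped importance weights | $O(\epsilon^{-4})$ |
| Full-batch gradient descent | $O(n\epsilon^{-2})$ |
| Stale sampler with SGD, for $n\ge\epsilon^{-2}$ | $O(n\epsilon^{-2})$ |
| **Stale sampler with any gradient-only optimizer** | **at least $n\epsilon^{-2}e^{-C\sqrt{\log n}}$** |

The last line is our main result. It holds for large $n$ and $n^{-1/2}\le\epsilon\le e^{-C\sqrt{\log n}}$. The optimizer does not see losses or indices, but it has unlimited memory and computation. It may query anywhere, adapt the batch size, and buy a full refresh of the stale vector at cost $n$.

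The slowdown does not come from examples that are rarely sampled. It occurs for every fixed $\beta$, however small, when all sampling probabilities are close to $1/n$. It comes from harder examples being refreshed slightly more often. We use this difference in rates to make the sampler's response to a change of parameters undetectable for $n^{1-o(1)}$ draws.

### 1.1 Main Mathematical Notations

- $\ell_i:\mathbb R^d\to[0,1]$ is the loss of example $i$, and $\ell=(\ell_i)_{i=1}^n$.
- $L\in[0,1]^n$ is the stale loss vector.
- $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.
- $c$, $C$ and the constants in $O(\cdot)$ are positive, depend at most on $\beta$, and may change between occurrences.
- A function is *tame* if its value, gradient and Hessian are bounded in norm by a universal constant.

## 2 Related Works

The closest work is that of Fidon et al. (2022), whose algorithm we analyze. Stale losses are also used in online batch selection (Loshchilov and Hutter, 2016) and prioritized replay (Schaul et al., 2016). The fact that low estimates are corrected more slowly than high ones is known as the hot stove effect (Denrell and March, 2001). We know of no earlier lower bound for this sampler that covers all gradient-only optimizers.

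For unbiased stochastic gradients of bounded variance, the optimal cost is $\Theta(\epsilon^{-4})$ (Ghadimi and Lan, 2013; Arjevani et al., 2023). Several DRO objectives can be optimized at a cost independent of $n$ (Levy et al., 2020; Qi et al., 2021). Carmon et al. (2021) prove a lower bound of order $n\epsilon^{-2/3}$ for minimizing the maximum of convex losses, which corresponds to a $\beta$ that grows with $n$. For a fixed $\beta$ and bounded losses, no lower bound for unrestricted algorithms can grow without limit in $n$. Our bound therefore measures the cost of the sampler itself.

The identity behind our upper bound with importance weights is due to Carmon et al. (2021, Section 4.1). We include that bound to establish the separation.

Our lower bound adapts three existing tools:

- The two-sided chain of Carmon et al. (2020), of which we use a periodic variant.
- The idea of Arjevani et al. (2023) of perturbing only the next link of a chain.
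- Moment matching, as in lower bounds for support size estimation (Raskhodnikova et al., 2009; Wu and Yang, 2019).

Stage-by-stage information arguments along a chain also appear in Xia and Yuan (2026) and Zhang et al. (2026). The new step here is to match the moments of the *refresh rates*. This gives exact independence from the hidden direction, even under adaptive queries.

## 3 Methods

### 3.1 Background: DRO with Hardness Weighted Sampling

The distributionally robust loss with a Kullback-Leibler penalty and its gradient are

$$R(\theta)=\frac1\beta\log\Big(\frac1n\sum_{i=1}^n e^{\beta\ell_i(\theta)}\Big),\qquad \nabla R(\theta)=\sum_{i=1}^n \mathrm{softmax}(\beta\ell(\theta))_i\,\nabla\ell_i(\theta).$$

The losses are twice continuously differentiable, and we use one of two assumptions. The second implies the first.

**Assumption A (Average regularity).** For all $\theta$, $\ \frac1n\sum_i\|\nabla\ell_i(\theta)\|^2\le1$ and $\frac1n\sum_i\|\nabla^2\ell_i(\theta)\|\le1$.

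**Assumption U (Uniform regularity).** For all $\theta$ and $i$, $\ \|\nabla\ell_i(\theta)\|\le1$ and $\|\nabla^2\ell_i(\theta)\|\le1$.

Assumption A provides the smooth objective and bounded variance used in the standard analysis of SGD.

**Algorithm 1 (Hardness weighted sampling).** Set $\theta_0=0$ and $L\leftarrow\ell(0)$. For $t=0,1,\dots$:

1. Draw $b_t\ge1$ indices independently from $\mathrm{softmax}(\beta L)$.
2. For each drawn index $i$, send $w_i\nabla\ell_i(\theta_t)$ to the optimizer. Here $w_i=1$ without importance weights, and $w_i=e^{\beta(\ell_i(\theta_t)-L_i)}$ with them.
3. Set $L_i\leftarrow\ell_i(\theta_t)$ for each drawn index $i$.
4. Let the optimizer choose $\theta_{t+1}$.

**Definition (Gradient-only optimizer).** A gradient-only optimizer is a measurable, possibly randomized rule that runs Algorithm 1 without importance weights. It knows $n,d,\beta,\epsilon$. It chooses the query points, batch sizes, stopping time and output $\hat\theta$ from the individual gradients received so far. Between iterations, it may order a *full refresh* $L\leftarrow\ell(\theta)$ at any $\theta$, which returns no information. Its *cost* is the number of draws plus $n$ times the number of full refreshes. The initialization is free.

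### 3.2 Hiding the Robust Gradient from a Stale Sampler

#### 3.2.1 Matching the moments of the refresh rates

We start with the intuition. An example with relative sampling weight $u$ has been refreshed after $\tau n$ draws with probability about $1-e^{-u\tau}$. A small change in its loss affects the exact distribution in proportion to $u$. It affects the stale distribution in proportion to
$$u(1-e^{-u\tau})=u^2\tau-u^3\tau^2/2+\cdots.$$
A signal that is correlated with $u$ but not with $u^2,\dots,u^{k+1}$ is thus present in $\nabla R$ and nearly absent from the samples.

For a toy example with $k=1$, give four fifths of the examples $u=1$ and the sign $+1$, and give the rest $u=2$ and the sign $-1$. The signed mean of $u$ is $2/5$, and that of $u^2$ is $0$.

For the construction, fix
$$\delta=\min(\beta,1)/20,\qquad k=\lceil\sqrt{\log n}\,\rceil,\qquad M=\lceil800\log n\rceil .$$

**Lemma 1 (Moment matching).** There are a finitely supported random variable $u\in[1,1+\delta]$, a function $\kappa(u)\in\{\pm1\}$ and a number $\rho\in[(\delta/(4e))^k,\,2]$ such that
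$$\mathbb E[\kappa(u)\,u\,P(u)]=\rho P(0)$$
for every polynomial $P$ of degree at most $k$.

The proof is in Appendix A. We write $\gamma=\delta^2\rho/2$.

#### 3.2.2 A chain of hidden directions

Fix a non-decreasing $C^\infty$ function $s:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Let $2\le K\le n/4$ and $\Phi=\{0,\pi/2,\pi,3\pi/2\}$.

A point $x\in\mathbb R^{K\times M}$ has $K$ blocks. The hidden phases $\psi_{jm}$ are independent and uniform in $\Phi$, and $\psi_j=(\psi_{jm})_{m\le M}$. With $c_{jm}=\cos(x_{jm}-\psi_{jm})$, define
$$y_j=\frac1M\sum_m c_{jm},\qquad y_j^\pm=\frac1M\sum_m s(\pm10c_{jm}-8).$$
For $r=1,2,3$, let
$$S_r(t)=s(30t-8-r),\qquad G_j^r=S_r(y_j^+)+S_r(y_j^-),\qquad G_0^r=1.$$
The functions $S_1,S_2,S_3$ rise from $0$ to $1$ on the three consecutive thirds of $[0.3,0.4]$. The chain is
$$F=\sum_{j=1}^K\big[S_3(y_j^+)-S_3(y_j^-)+G^3_{j-1}\,y_j\big].$$
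With $Q_j=\sum_{l=j}^K G_l^1$, we also define two switches for each block:
$$A_j=s(G^2_{j-1})\,s(2-2Q_j)\in[0,1],\qquad B_j=G^3_{j-1}\,s(1-2Q_j)\in[0,2].$$
Finally, let $U_j$ be the open set where $y_l^+<0.3$ and $y_l^-<0.3$ for all $l\ge j$. Thus $U_1\subset\dots\subset U_K$.

**Lemma 2 (Properties of the chain).**

- (a) If $B_j(x)>0$, then $A_j(x)=1$.
- (b) At each $x$, at most one $A_j$ is non-zero. Wherever $A_j$ or $B_j$ vanishes, so do all its derivatives.
- (c) $y_j$, $A_j$ and $B_j$ are tame. Moreover, $\|\nabla F\|\le C\sqrt K$ and $\|\nabla^2F\|\le C$.
- (d) $\|\nabla F\|\ge 1/(30\sqrt M)$ on $U_K$.

The proof is in Appendix B.

#### 3.2.3 The training losses

Let $N=\lfloor n/(4K)\rfloor$. For each block $j$, create a group of $N$ pairs of examples. Each pair consists of a *probe* and a *ballast*. The remaining $n_c=n-2KN\ge n/2$ examples are *carriers*.

Given $\psi$, the pairs receive independent marks $(u,z,m,\varphi)$. The mark $u$ has the law of Lemma 1. In group $j$, the other marks $z\in\{\pm1\}$, $m\in\{1,\dots,M\}$ and $\varphi\in\Phi$ have the law
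$$\Pr(z,m,\varphi\mid u,\psi)=\frac{1+\kappa(u)\,z\cos(\varphi-\psi_{jm})}{8M}.\tag{1}$$
For such a pair, let
$$\omega(x)=\big(1+\delta zA_j(x)\big)\big(1+\delta B_j(x)\cos(x_{jm}-\varphi)\big).$$
The *hardness* of each type of example is
$$h_{\rm probe}=u\,\omega,\qquad h_{\rm ballast}=2-u,\qquad h_{\rm carrier}=1+\frac{N\gamma}{n_c}\Big(F-\sum_jB_jy_j\Big).\tag{2}$$
For a scale $\sigma>0$, the losses are
$$\ell_i(\theta)=\tfrac12+\beta^{-1}\log h_i(\sigma\theta).$$

The carriers hold the whole chain except its next link. That link is encoded in the correlation between $z$ and $(m,\varphi)$ in one group. By Lemma 2(a), the gradient of a probe reveals $z$ or $(m,\varphi)$, but never both.

**Lemma 3 (Regularity and size of the robust gradient).** There are constants $c_1,C_1$ such that the following holds for large $n$. Every realization of the losses takes values in $[0,1]$. It satisfies Assumption A if $\sigma=c_1\sqrt K$, and Assumption U if $\sigma=c_1$. If $N\ge C_1M^4/\gamma^2$, then with probability at least $1-2/n$,
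$$\|\nabla R(\theta)\|\ge\frac{\sigma\gamma}{960\,\beta K\sqrt M}\qquad\text{whenever }\sigma\theta\in U_K .$$

**Lemma 4 (Slow progress).** Let $n$ be large and $W=\lfloor ne^{-k}/2\rfloor$. On these random losses, every gradient-only optimizer of cost at most $T$ satisfies
$$\Pr(\sigma\hat\theta\notin U_K)\le\frac{5T}{(K-1)W}+e^{-2k}+\frac1n .$$

The proofs are in Appendices C and D.

### 3.3 Overview of Theoretical Results

#### 3.3.1 Lower bound for every gradient-only optimizer

**Theorem 5 (Cost of stale losses).** Fix $\beta>0$. There are constants $C$ and $n_\beta$ such that the following holds with $\Lambda=e^{C\sqrt{\log n}}$, for all $n\ge n_\beta$ and $n^{-1/2}\le\epsilon\le1/\Lambda$.

1. For every gradient-only optimizer of cost at most $n/(\Lambda\epsilon^2)$, there are $n$ losses with values in $[0,1]$, in dimension $d\le\epsilon^{-2}$, that satisfy Assumption A and for which
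$$\Pr\big(\|\nabla R(\hat\theta)\|\le\epsilon\big)\le1/4 .$$
2. For every gradient-only optimizer of cost at most $n/(\Lambda\epsilon)$, the same conclusion holds with losses that satisfy Assumption U.

The proof is in Appendix E. The range includes $n=\lceil\epsilon^{-a}\rceil$ for every fixed $a\ge2$ and all small $\epsilon$. Part 1 then gives a cost of at least $\epsilon^{-a-2+o(1)}$.

#### 3.3.2 Matching upper bound and the role of importance weights

Below, SGD is the update $\theta_{t+1}=\theta_t-\eta g_t$, where $g_t$ is the mean of the vectors sent in step 2. Its output is a uniformly chosen iterate.

**Theorem 6 (Upper bounds).** Fix $\beta>0$ and $0<\epsilon\le1$, and let the losses take values in $[0,1]$ and satisfy Assumption A. With a suitable constant learning rate, SGD achieves $\Pr(\|\nabla R(\hat\theta)\|\le\epsilon)\ge3/4$ after:

1. $O(n/\epsilon^2)$ draws without importance weights or full refreshes, for any batch size $\epsilon^{-2}\le b\le n$;
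2. $O(\epsilon^{-4})$ draws with batch size $1$, if it uses either unclipped importance weights or the exact sampler.

The proof is in Appendix F. Fidon et al. clip the importance weights to $[0.1,10]$. For losses in $[0,1]$, this has no effect when $\beta\le\log10$, so part 2 then covers the clipped weights too.

## 4 Discussion and Conclusion

Under Assumption A and in the range of Theorem 5, the optimal cost of a gradient-only optimizer is $n^{1-o(1)}/\epsilon^2$. Momentum, adaptive learning rates, batch size schedules and full refreshes can together gain at most a factor $n^{o(1)}$ over plain SGD in the worst case. Importance weights remove the dependence on $n$. This supports the empirical recommendation of Fidon et al. to use them, for a reason that does not involve data augmentation.

The results have several limits:

- The hard instances are general smooth losses. They do not contradict the convergence theorem of Fidon et al. for very wide ReLU networks.
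- The lower bound is asymptotic, and the constants in the upper bounds are exponential in $\beta$.
- We assume sampling with replacement and an exact initial loss vector.
- Under Assumption U, we only locate the cost between $n^{1-o(1)}/\epsilon$ and $O(n/\epsilon^2)$. The exponent of $\epsilon$ in that case remains open.

## Appendix A. Proof of Lemma 1: Moment Matching

For $l=0,\dots,k$, let $u_l=1+\delta l/k$ and $\lambda_l=\prod_{r\ne l}u_r/(u_r-u_l)$. Lagrange interpolation gives $\sum_l\lambda_lP(u_l)=P(0)$ whenever $\deg P\le k$. Moreover,
$$\sum_l|\lambda_l|\le\sum_l\frac{(2k/\delta)^k}{l!\,(k-l)!}=\frac{(4k/\delta)^k}{k!}\le(4e/\delta)^k .$$
Set
$$\rho=\Big(\sum_l|\lambda_l|/u_l\Big)^{-1},\qquad \Pr(u=u_l)=\rho|\lambda_l|/u_l,\qquad\kappa(u_l)=\operatorname{sign}\lambda_l .$$
The identity and the lower bound on $\rho$ follow. Taking $P=1$ gives $\rho=\mathbb E[\kappa(u)u]\le2$. ∎

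## Appendix B. Proof of Lemma 2: Properties of the Chain

For $r=1,2$, the inequality $G_j^{r+1}>0$ implies $G_j^r\ge1$.

**(a)** If $B_j>0$, then $G^2_{j-1}\ge1$ and $Q_j<1/2$. Hence $A_j=1$.

**(b)** If $A_j>0$ with $j\ge2$, then $G^1_{j-1}\ge1$. For every $l<j$, this gives $Q_l\ge1$ and $A_l=0$. The second claim holds because $s\ge0$ and all derivatives of $s$ vanish at its zeros.

**(c)** The functions $y_j$ and $y_j^\pm$ are averages of $M$ tame functions, so they are tame. So are the $G_j^r$.

A non-negative function $G$ with $\|\nabla^2G\|\le C$ satisfies $\|\nabla G\|^2\le2CG$. The terms of $Q_j$ depend on disjoint blocks, so
$$\|\nabla Q_j\|^2\le2CQ_j,\qquad\|\nabla^2Q_j\|\le C.$$
The functions $s(2-2Q_j)$ and $s(1-2Q_j)$ have zero derivatives where $Q_j\ge1$. They are therefore tame, and so are the products $A_j$ and $B_j$.

The $j$-th term of $F$ is tame and depends only on blocks $j-1$ and $j$. Summing the even and odd terms separately gives the bounds on $F$.

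**(d)** On $U_K$ we have $G_K^3=0$. Let $j\ge1$ be the first index with $G_j^3<1$. Then $G^3_{j-1}\ge1$ and $y_j^\pm<0.4$. Every $m$ with $|c_{jm}|\ge0.9$ contributes $1/M$ to $y_j^++y_j^-$. So at least a fifth of the indices $m$ have $|c_{jm}|<0.9$.

Let $V$ have entries $-\sin(x_{jm}-\psi_{jm})$ in block $j$ and zero entries elsewhere. Then $\|V\|\le\sqrt M$ and $\partial_Vc_{jm}=1-c_{jm}^2\ge0$. Consequently,
$$\partial_VS_3(y_j^+)\ge0,\qquad\partial_VS_3(y_j^-)\le0,\qquad\partial_Vy_j\ge0.19/5>1/30 .$$
With $y_{K+1}=0$, and since $|y_{j+1}|\le1$,
$$\partial_VF=(1+y_{j+1})\,\partial_VS_3(y_j^+)-(1-y_{j+1})\,\partial_VS_3(y_j^-)+G^3_{j-1}\,\partial_Vy_j\ge\frac1{30}.$$
Dividing by $\|V\|$ proves the claim. ∎

## Appendix C. Proof of Lemma 3: Regularity and Size of the Robust Gradient

**Range.** Bounding term by term gives $|F-\sum_jB_jy_j|\le5K$. Also $N/n_c\le1/(2K)$ and $\gamma\le\delta^2$, so $|h_{\rm carrier}-1|\le\delta$. All three functions in (2) thus take values in $[1-3\delta,e^{4\delta}]$. Hence $|\log h_i|\le4\delta\le\beta/5$, and $\ell_i\in[0,1]$.

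**Regularity.** We first differentiate with respect to $x$ and use Lemma 2(b,c).

- The ballasts are constant.
- For a probe, $\log h_i$ is tame. At each $x$, at most $N\le n/(4K)$ probes have a non-zero gradient or Hessian.
- The function $\sum_jB_jy_j$ is tame. So for a carrier, $\|\nabla\log h_i\|^2$ and $\|\nabla^2\log h_i\|$ are at most $C/K$.

In the variable $\theta$, the quantities $\|\nabla\ell_i\|^2$ and $\|\nabla^2\ell_i\|$ therefore have averages at most $C\sigma^2/K$ and maxima at most $C\sigma^2$. A small enough $c_1$ gives both regularity claims.

**Gradient.** Let $Z=\sum_ih_i$. Since $A_jB_j=B_j$, a pair in group $j$ contributes
$$2+\delta uz\,A_j+\delta u(1+\delta z)\,B_j\cos(x_{jm}-\varphi)\tag{3}$$
to $Z$. Condition on $\psi$. By (1) and $\mathbb E[\kappa(u)u]=\rho$, we have $\mathbb E[uz]=0$ and
$$\mathbb E\big[u(1+\delta z)\mathbf 1\{m=m',\varphi=\varphi'\}\big]=\frac{\mathbb Eu+\delta\rho\cos(\varphi'-\psi_{jm'})}{4M}.$$
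For all real $t,t'$,
$$\sum_{\varphi\in\Phi}\cos(t-\varphi)=0,\qquad\sum_{\varphi\in\Phi}\cos(t-\varphi)\cos(\varphi-t')=2\cos(t-t').$$
The mean of (3) is therefore $2+\gamma B_jy_j$. Adding the carriers gives
$$\mathbb E[Z\mid\psi]=n+N\gamma F .$$

By (3), the contribution of group $j$ is $2N$ plus a linear combination of the $1+4M$ tame functions $A_j$ and $B_j\cos(x_{jm}-\varphi)$. Each coefficient is a sum of $N$ independent variables in $[-1,1]$. By Hoeffding's inequality, it differs from its mean by more than $\sqrt{6N\log n}$ with probability at most $2n^{-3}$. For large $n$ there are at most $n^2$ coefficients in total.

At each $x$, at most one group has a non-zero gradient. So, with probability at least $1-2/n$,
$$\sup_x\|\nabla Z-N\gamma\nabla F\|\le CM^{3/2}\sqrt N\le\frac{N\gamma}{60\sqrt M},$$
where the last step uses $N\ge C_1M^4/\gamma^2$ with $C_1$ large enough. Lemma 2(d) then gives $\|\nabla Z\|\ge N\gamma/(60\sqrt M)$ on $U_K$. We conclude using
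$$\nabla R(\theta)=\frac{\sigma\nabla Z(\sigma\theta)}{\beta Z(\sigma\theta)},\qquad Z\le2n,\qquad N\ge \frac n{8K}.\qquad∎$$

## Appendix D. Proof of Lemma 4: Slow Progress

Throughout this appendix, query points are written in the variable $x=\sigma\theta$.

### D.1 Rejection sampling and phases

Let $\hat h_i=e^{\beta(L_i-1/2)}$ be the stored hardness. Call each pair and each carrier a *cell*. There are $n-KN\ge3n/4$ cells.

In an *attempt*, we select a uniformly random cell. We accept its member $i$ with probability $\hat h_i/3$, these events being disjoint, and otherwise we reject. The total acceptance probability always lies in $[1/4,1]$. Repeating attempts until acceptance gives an exact draw from $\mathrm{softmax}(\beta L)$, so we may implement Algorithm 1 in this way.

We divide the run into phases. A phase ends after $W$ attempts or just after a full refresh, whichever comes first. The initialization counts as a full refresh at $0$ and is the whole of phase $1$. We treat the output as a last, free, full refresh at $\sigma\hat\theta$. Each phase involves at most $W$ query points.

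The expected number of attempts is at most $4T$, and there are at most $T/n\le T/W$ paid full refreshes. Apart from phase $1$, the expected number of phases completed before the output is thus at most $5T/W$. By Markov's inequality,
$$\Pr(\text{the output occurs after phase }K)\le\frac{5T}{(K-1)W}.\tag{4}$$

For each phase, draw its list of $W$ cells in advance. Let $\mathcal E$ be the event that, for every $j\le K$, no pair of group $j$ appears more than $k+1$ times in the list of phase $j$. This event is independent of the losses. Since $k^2\ge\log n$,
$$\Pr(\mathcal E^c)\le n\Big(\frac{W}{3n/4}\Big)^{k+2}\le ne^{-k(k+2)}\le e^{-2k}.\tag{5}$$

### D.2 The truncated run

Define $h_i^{[j]}$ by replacing $y_l^\pm$ with $0$, for all $l\ge j$, in the formulas for $h_i$. These functions obey the range bounds of Appendix C. They agree with $h_i$ on the open set $U_j$, so their gradients agree there too. After this replacement:

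- The probes of groups $l>j$ have $\omega\equiv1$.
- The switches of group $j$ are $A=s(G^2_{j-1})$ and $B=G^3_{j-1}$. We still have that $B>0$ implies $A=1$, and that $B=0$ implies $\nabla B=0$.
- For fixed marks, every $h_i^{[j]}$ depends on $\psi$ only through $\psi_1,\dots,\psi_{j-1}$. For the carriers, the term $G^3_{j-1}y_j$ of $F$ cancels against $B_jy_j$, and all later terms vanish.

The *truncated run* uses $h^{[j]}$ for every value and gradient computed in phase $j$, and it stops after phase $K$ at the latest. Values are still written at the end of a batch. If an example is drawn several times in a batch, its last computed value is written.

Couple this run to the true run by using the same random choices. By induction, the two coincide during the first $K$ phases provided that
$$\text{for each } j\le K,\text{ all query points of the truncated run in phase } j\text{ lie in }U_j.\tag{6}$$

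### D.3 Phase $j$ reveals nothing about block $j$

Fix $j\ge2$. Condition on the optimizer's random seed, on cell lists satisfying $\mathcal E$, on $\psi_1,\dots,\psi_{j-1}$, and on the marks of groups $1,\dots,j-1$. The vectors $\psi_j,\dots,\psi_K$ remain independent and uniform. We claim that they are independent of the query points of the truncated run up to the end of phase $j$.

For each attempt up to that time, we keep a record.

1. For a carrier or a pair of a group $l<j$, record the accepted example or the rejection.
2. For a pair of a group $l>j$, or a pair of group $j$ before phase $j$, record only whether there was an acceptance.
3. For a pair of group $j$ during phase $j$, record "rejected", "ballast" or "probe". In the last case, also record $z$ if $B=0$ at the query point, and $(m,\varphi)$ if $B>0$.

**The records determine the gradients.** In case 1, this follows from the conditioning. In case 2, and for a ballast, the gradient is zero. For a probe in case 3, the gradient is $(\sigma/\beta)\nabla\log\omega$, which does not involve $u$. If $B=0$, then $\nabla B=0$ and the gradient involves only the mark $z$. If $B>0$, then $A=1$ in a neighborhood and the gradient involves only $(m,\varphi)$.

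The records therefore determine all query points, batch boundaries and full refreshes, as well as the stopping time. It suffices to show that their law does not depend on $\psi_j,\dots,\psi_K$.

**The probability of a sequence of records.** Fix such a sequence. Given all the marks and $\psi$, its probability is a product with one factor per attempt. The factors of case 1 are fixed by the conditioning. In case 2, the stored values are $u$ and $2-u$, whichever members were drawn earlier, so the factor is $2/3$ or $1/3$.

Each pair of group $j$ contributes a product $\Pi(u,z,m,\varphi)$ of at most $k+1$ factors from case 3. These factors are
$$\underbrace{\frac{1+u(1-\hat\omega)}3}_{\text{rejected}},\qquad\underbrace{\frac{2-u}3}_{\text{ballast}},\qquad\underbrace{\frac{u\hat\omega}3\,\mathbf 1\{\text{the marks agree with the record}\}}_{\text{probe}},$$
where $u\hat\omega$ is the stored hardness of the probe at that attempt. For fixed records, $\hat\omega$ is a function of $(z,m,\varphi)$ alone. It equals $1$ up to and including the first "probe" record of this pair.

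The marks of different pairs are independent given $\psi$, so we can average each $\Pi$ separately. By (1), its average is
$$\frac1{8M}\sum_{z,m,\varphi}\mathbb E_u[\Pi]+\frac1{8M}\sum_{z,m,\varphi}z\cos(\varphi-\psi_{jm})\,J(z,m,\varphi),\qquad J=\mathbb E_u[\kappa(u)\Pi].\tag{7}$$
Here $\mathbb E_u$ uses the law of Lemma 1, with $(z,m,\varphi)$ held fixed. The first sum does not depend on $\psi_j,\dots,\psi_K$. For the second sum, there are three cases.

- **No probe record.** Then $\hat\omega=1$ in every factor, so $J$ is constant.
- **At least two probe records.** Then $\Pi=uP(u)$ with $\deg P\le k$ and $P(0)=0$. Lemma 1 gives $J=0$.
- **Exactly one probe record.** Again $\Pi=uP(u)$ with $\deg P\le k$, so $J=\rho P(0)$. The probe factor has $\hat\omega=1$. At $u=0$, every other factor equals $1/3$ or $2/3$. Thus $J$ is a constant times one indicator, which depends on $z$ alone or on $(m,\varphi)$ alone.

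Since $\sum_zz=0$ and $\sum_\varphi\cos(\varphi-\psi_{jm})=0$, the second sum in (7) vanishes in all three cases. This proves the claim. It also holds for $j=1$, where the only query point is $0$.

### D.4 End of the proof

Fix $x$. For each coordinate, at most one phase in $\Phi$ gives $c_{lm}>0.8$, and at most one gives $c_{lm}<-0.8$. So for uniform $\psi_l$, each of $y_l^\pm$ is an average of $M$ independent variables in $[0,1]$ with means at most $1/4$. Hoeffding's inequality gives
$$\Pr(y_l^\pm\ge0.3)\le e^{-M/200}\le n^{-4}.$$
By D.3, conditionally on $\mathcal E$, this bound applies to every query point of the truncated run in phase $j$ and every block $l\ge j$. There are at most $2K^2W\le n^3$ combinations of a query point, a block and a sign. Hence (6) fails with conditional probability at most $1/n$.

If (6) holds and the output occurs in a phase $j\le K$, then $\sigma\hat\theta\in U_j\subset U_K$. Combining this with (4) and (5) proves the lemma. ∎

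## Appendix E. Proof of Theorem 5: Cost of Stale Losses

By Lemma 1, $1/\gamma\le e^{O(\sqrt{\log n})}$. For large $n$, we can therefore choose $\Gamma=e^{C_2\sqrt{\log n}}$, with $C_2$ depending only on $\beta$, such that
$$\Gamma>\frac{960\beta\sqrt M}{c_1\gamma},\qquad\Gamma^2\ge\max\{M,\ 8C_1M^4/\gamma^2\}.$$
Choose $C$ so that $\Lambda\ge600\,\Gamma^2e^k$. Let $p=2$ for part 1 and $p=1$ for part 2, and set
$$K=\lfloor(\Gamma\epsilon)^{-p}\rfloor .$$
Take $\sigma=c_1\sqrt K$ in part 1 and $\sigma=c_1$ in part 2.

Since $\Gamma\epsilon\le1/2$, we have $K\ge2$ and $K-1\ge(\Gamma\epsilon)^{-p}/3$. Since $\epsilon\ge n^{-1/2}$, we have $K\le(\Gamma\epsilon)^{-2}\le n/\Gamma^2\le n/4$. It follows that
$$d=KM\le\epsilon^{-2},\qquad N\ge\Gamma^2/8\ge C_1M^4/\gamma^2 .$$

By Lemma 3, every realization satisfies the required assumption. Moreover, with probability at least $1-2/n$,
$$\|\nabla R(\theta)\|>\frac1{\Gamma K^{1/p}}\ge\epsilon\qquad\text{whenever }\sigma\theta\in U_K .$$
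For large $n$ we have $W\ge ne^{-k}/4$. So a cost $T\le n/(\Lambda\epsilon^p)$ gives
$$\frac{5T}{(K-1)W}\le\frac{60\,\Gamma^2e^k}{\Lambda}\le\frac1{10}.$$
By Lemma 4, the probability that $\|\nabla R(\hat\theta)\|\le\epsilon$ is at most $1/10+e^{-2k}+3/n$, which is at most $1/4$ for large $n$. This probability is an average over the random losses, so the same bound holds for at least one realization. ∎

## Appendix F. Proof of Theorem 6: Upper Bounds

For $L\in[0,1]^n$, the entries of $\mathrm{softmax}(\beta L)$ lie in $[e^{-\beta}/n,\,e^\beta/n]$. With $\bar p=\mathrm{softmax}(\beta\ell(\theta))$, we have
$$\nabla^2R=\sum_i\bar p_i\nabla^2\ell_i+\beta\,\mathrm{Cov}_{\bar p}(\nabla\ell_i).$$
Hence $\|\nabla^2R\|\le H:=(1+\beta)e^\beta$. Also $R\in[0,1]$.

Write $r_t=\mathbb E\|\nabla R(\theta_t)\|^2$ and $v_t=\mathbb E\|g_t\|^2$. For a sequence indexed by $t$, a bar denotes the average over $0\le t<\tau$. By Markov's inequality, it suffices to obtain $\bar r\le\epsilon^2/4$.

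### F.1 Without importance weights

Let $\|a\|_n^2=\frac1n\sum_ia_i^2$. Let $L^t$ be the stale vector at the start of iteration $t$, and set $D_t=\mathbb E\|L^t-\ell(\theta_t)\|_n^2$. Then $D_0=0$.

On $[0,1]^n$, the Jacobian of $L\mapsto\mathrm{softmax}(\beta L)$ has norm at most $\beta e^\beta/n$. Write $\mathbb E_t$ for the expectation given the past. The Cauchy-Schwarz inequality and Assumption A give
$$\|\mathbb E_tg_t-\nabla R(\theta_t)\|\le H\|L^t-\ell(\theta_t)\|_n .\tag{8}$$
The conditional variance of $g_t$ is at most $H/b\le H\epsilon^2$. Therefore
$$\bar v\le2\bar r+2H^2\bar D+H\epsilon^2 .\tag{9}$$

Each example appears in a batch with probability at least $q=be^{-\beta}/(2n)$, so
$$\mathbb E\|L^{t+1}-\ell(\theta_t)\|_n^2\le(1-q)D_t.$$
Integrating the gradient bound of Assumption A along a segment gives $\|\ell(\theta')-\ell(\theta)\|_n\le\|\theta'-\theta\|$. Young's inequality with parameter $q/2$ then yields
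$$D_{t+1}\le(1-q/2)D_t+3\eta^2v_t/q .$$
Take $\eta=cq$. Summing over $t$ gives $\bar D\le6c^2\bar v$. For small $c$, (9) becomes $\bar v\le4\bar r+2H\epsilon^2$.

By smoothness and (8),
$$\mathbb ER(\theta_{t+1})\le\mathbb ER(\theta_t)-\tfrac\eta2r_t+\tfrac\eta2H^2D_t+\tfrac H2\eta^2v_t .$$
Summing again and using $\eta\le c$, we obtain
$$\bar r\le\frac2{\eta\tau}+(6H^2c^2+Hc)(4\bar r+2H\epsilon^2).$$
For $c$ small enough, this implies $\bar r\le4/(\eta\tau)+\epsilon^2/8$. Taking $\tau=\lceil32/(\eta\epsilon^2)\rceil$ gives $\bar r\le\epsilon^2/4$ after $b\tau=O(n/\epsilon^2)$ draws.

### F.2 With importance weights or the exact sampler

With importance weights,
$$\mathbb E_tg_t=\xi_t\nabla R(\theta_t),\qquad\xi_t=\frac{\sum_ie^{\beta\ell_i(\theta_t)}}{\sum_ie^{\beta L_i^t}}\ge e^{-\beta},\qquad v_t\le e^{3\beta}.$$
The exact sampler satisfies the same bounds with $\xi_t=1$. Smoothness and summation give
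$$\bar r\le\frac{e^\beta}{\eta\tau}+\frac{He^{4\beta}\eta}2 .$$
Taking $\eta=\epsilon^2/(4He^{4\beta})$ and $\tau=\lceil8e^\beta/(\eta\epsilon^2)\rceil=O(\epsilon^{-4})$ gives $\bar r\le\epsilon^2/4$. ∎
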